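# Diffusion Copulas: Super-Consistency and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the speed of a stationary scalar diffusion can be estimated when the process is observed through an unknown increasing transformation. For $n$ observations at distance $\Delta\to0$, Bu, Hadri and Kristensen (2020) suggested that the usual rate $\sqrt n$ of a volatility parameter falls to $\sqrt T$, where $T=n\Delta$. We prove that the minimax rate is slower than $\sqrt n$ for every smooth stationary underlying diffusion, whatever its tails. It need not fall to $\sqrt T$, however. Suppose that the diffusion is known up to its speed, and that its Lamperti transform lives on a bounded interval with Bessel-type ends of dimension $\delta\in[2,4)$. Under a growth condition on $T$, we find the minimax rate, which is faster than $\sqrt T$, and for $\delta=2$ the exact constant. An explicit rank estimator attains both. When $T$ grows at least like a power of $n$, every rate slower than $\sqrt n$ is attained in some model, so the general lower bound is sharp.

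## 1 Introduction

In regular parametric diffusion models sampled at high frequency, drift parameters are estimated at rate $\sqrt T$ and volatility parameters at rate $\sqrt n$. The volatility estimators are then called super-consistent.

Bu, Hadri and Kristensen (2020), henceforth BHK, study models in which an underlying parametric diffusion (UPD) is seen through an unknown increasing transformation. Their theorems concern a fixed sampling distance. In their Section 5.2 they consider high-frequency data from a UPD with known drift and parametric volatility. A heuristic analysis of their two-step estimator leads them to suggest that super-consistency is lost, and they leave the complete analysis open.

We determine how much is lost for the speed of the UPD, a parameter that can always be written as a pure volatility parameter. There are three findings.

First, something is always lost. For no smooth stationary UPD can the speed be estimated at rate $\sqrt n$, even locally uniformly. The obstruction is recurrence itself.

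Second, the loss can be very small. Take $dX=\theta e^{X^2}dW$, a member of a zero-drift class proposed by BHK, and let $T\ge n^c$ for some $c>0$. The minimax mean squared error for $\log\theta$ is then asymptotic to
$$\frac1{2n}\sqrt{\frac{\log(1/\Delta)}{\pi}},$$
against the parametric benchmark $1/(2n)$. For other UPDs the extra factor diverges as slowly as we please. The suggestion of BHK therefore fails as a statement about the model. We make no claim about their particular estimator.

Third, there is a threshold. For volatility $\theta(1+x^2)^{a/2}$, super-consistency is possible if $a>3/2$ and impossible if $1<a<3/2$.

The explanation is geometric. An unknown transformation can produce any local volatility $\sigma_Y$, but it cannot change the intrinsic length $\int dy/\sigma_Y(y)$ of the state space. When this length is finite it determines the speed, and it can be measured from the ranks of the data.

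Section 2 presents the model and Section 3 the lower bounds. Section 4 defines the estimator and Section 5 establishes its optimality. Section 6 concludes. Proofs and lemmas are in the appendices.

## 2 Copula-Based Diffusions with Unknown Speed

### 2.1 Framework

We observe $Y_0,Y_\Delta,\dots,Y_{n\Delta}$, where
$$Y_s=V(X_s),\qquad dX_s=\theta\,\sigma(X_s)\,dW_s. \tag{2.1}$$
The function $\sigma$ is known and $V$ is unknown. The parameter $\theta$ lies in a nondegenerate compact interval $\Theta\subset(0,\infty)$. Throughout, $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$.

**Assumption 2.1.** The function $\sigma:\mathbb R\to(0,\infty)$ has a locally Lipschitz second derivative, $\int\sigma^{-2}<\infty$, and $X$ is stationary.

**Assumption 2.2.** $V$ is twice continuously differentiable with $V'>0$.

The zero drift is only a normalization. If a smooth positive recurrent UPD has generator $\theta^2\mathcal A$ with $\mathcal A$ known, its scale function does not depend on $\theta$ and can be absorbed into $V$. Our object is the minimax risk
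$$\mathcal R_n=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\,V}E_{\theta,V}\big(\log\hat\theta-\log\theta\big)^2 .$$

Let $\gamma$ be a primitive of $1/\sigma$. The Lamperti transform $Z_s=\gamma(X_{s/\theta^2})$ solves
$$dZ_s=b(Z_s)\,ds+dB_s,\qquad b(\gamma(x))=-\sigma'(x)/2,$$
on an interval $\mathcal Z$ of length $L=\int dx/\sigma(x)\le\infty$. The law of $Z$ does not involve $\theta$. The data are an unknown increasing transformation of
$$Z_0,Z_t,\dots,Z_{nt},\qquad t:=\theta^2\Delta .$$
The process $Z$ is reversible. We write $G$ for both its stationary law and its cdf, and $m$ for the density, so that $b=m'/(2m)$. Since $dz/m(z)=(\int\sigma^{-2})\,dx$,
$$\int dz/m(z)\ \text{ diverges at both ends of }\mathcal Z. \tag{2.2}$$

Our first theorem needs nothing more. For exact rates we require regular tails.

**Assumption 2.3.** $L<\infty$, and we take $\mathcal Z=(0,L)$ and $d(z)=z\wedge(L-z)$. The functions $d^{j+1}b^{(j)}$, $j=0,1,2$, are essentially bounded. For some $\delta$,
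$$\lim_{z\downarrow0}2zb(z)=\lim_{z\uparrow L}2(z-L)b(z)=\delta-1 .$$

Thus $Z$ resembles a Bessel process of dimension $\delta$ at each end, and (2.2) forces $\delta\ge2$. Define
$$S(r)=\int_r^{L-r}\frac{dz}{m(z)},\qquad S_\Delta=S(\sqrt\Delta).$$
As $r\to0$, $m(r)$ and $m(L-r)$ are regularly varying with index $\delta-1$. By Karamata's theorem (Bingham et al., 1987), $S$ is regularly varying with index $2-\delta$, and
$$\frac r{m(r)}+\frac r{m(L-r)}=(\delta-2+o(1))\,S(r). \tag{2.3}$$
In particular $S_\Delta\to\infty$ and $S_\Delta=\Delta^{1-\delta/2+o(1)}$.

**Assumption 2.4.** For some $c>0$, $T/S_\Delta\ge n^c$ for all large $n$.

This ensures that many observations fall within $\sqrt\Delta$ of each end of $\mathcal Z$. If $\delta=2$, it says only that $T$ grows at least like a power of $n$. No condition such as $n\Delta^2\to0$ is imposed.

### 2.2 Examples of UPDs

**Example 1: Ornstein–Uhlenbeck (OU) and Cox–Ingersoll–Ross (CIR) models.** Here $\theta^2$ is proportional to the rate of mean reversion, and $b(z)=c_0/z-c_1z$ with $c_1>0$. For OU, $c_0=0$ and $\mathcal Z=\mathbb R$. For CIR under the Feller condition, $c_0\ge1/2$ and $\mathcal Z=(0,\infty)$. In both cases $L=\infty$.

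**Example 2: Exponential volatility.** BHK (Section 3.2) propose the zero-drift UPD with
$$\sigma(x)=\exp\Big(\sum_{i=1}^{l-1}\beta_ix^i+\beta_l|x|^l\Big).$$
Take $l\ge2$ and $\beta_l>0$. Passing from $X$ to $X/\theta$ shows that (2.1) is the curve $(\theta^i\beta_i)_{i\le l}$ in their model. Assumption 2.3 holds with $\delta=2$, and
$$S_\Delta\sim2\Big(\int\sigma^{-2}\Big)\Big(\frac{\log(1/\Delta)}{2\beta_l}\Big)^{1/l}.$$

**Example 3: Power volatility.** Let $\sigma(x)=(1+x^2)^{a/2}$ with $a>1$. Stationarity is induced by volatility, as in Conley et al. (1997). Assumption 2.3 holds with $\delta=2+1/(a-1)$, and $S_\Delta\asymp\Delta^{-1/(2a-2)}$.

Appendix B verifies the claims in Examples 2 and 3.

### 2.3 Related Literature

Bibbona et al. (2016) and BHK develop the link between diffusion copulas and monotone transformations. The estimation theory of BHK rests on Chen and Fan (2006) and Chen, Wu and Yi (2009). There $\Delta$ is fixed, so the rates $\sqrt n$ and $\sqrt T$ coincide. For fully parametric models, Kessler (1997), Gobet (2002) and Sørensen (2024) establish the two high-frequency rates and their optimality. We know of no earlier high-frequency minimax result for (2.1).

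Our estimator integrates a local volatility estimator in the tradition of Florens-Zmirou (1993). Jacod and Rosenbaum (2013) treat integrals over time of nonlinear functions of volatility. Ours is an integral over space, and its error comes from the least visited states. The local estimator is an empirical Dirichlet form, as in Chorowski (2018), and its analysis compares local counts with occupation times in the spirit of Jacod (1998). The role of (2.2) parallels that of non-integrable inverse weights in Khan and Tamer (2010).

## 3 Lower Bounds

The idea is to raise the speed while deforming the state space along a compactly supported vector field $h$. To first order, this changes the observed volatility in proportion to $1-h'$. The information per observation is therefore about
$$2\int(1-h')^2\,m\,dz .$$
We can take $h'=1$ on most of the state space, but must then bring $h$ back to zero. By (2.2), this can be done at arbitrarily small cost.

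**Theorem 3.1.** *Let Assumptions 2.1–2.2 hold. Fix $V_0$ and an interior point $\theta_0$ of $\Theta$. There are $(\theta_n,V_n)$ such that:*

1. *$\sqrt n(\theta_n-\theta_0)\to\infty$ and $\theta_n\to\theta_0$;*
2. *$V_n-V_0$ and its first two derivatives tend to zero uniformly;*
3. *the total variation distance between the laws of the sample under $(\theta_n,V_n)$ and $(\theta_0,V_0)$ tends to zero.*

*In particular, $n\mathcal R_n\to\infty$.*

If $L<\infty$, the function $1-h'$ integrates to $L$, and the cheapest choice is proportional to $1/m$. The deformation also changes the drift, which becomes important within distance $\sqrt\Delta$ of the ends. Stopping there suggests the information $2L^2/S_\Delta$.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold.*

1. *If $\delta=2$, then $\mathcal R_n\ge(1-o(1))\,S_\Delta/(2nL^2)$.*
2. *If $2<\delta<4$, then $\liminf n\mathcal R_n/S_\Delta>0$.*
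3. *If $\delta>4$, then $\liminf T\mathcal R_n>0$.*

These bounds remain valid when $\sigma$ contains further unknown parameters.

**Example 1 (continued).** With $V=\gamma/\theta$, the process $Y$ has unit volatility and drift $c_0/y-c_1\theta^2y$, on a state space that does not depend on $\theta$. By Girsanov's theorem, the Kullback–Leibler divergence between $\theta$ and $\theta'$ is $O((1+T)(\theta-\theta')^2)$. Hence $\liminf T\mathcal R_n>0$, as BHK expected.

## 4 Estimation

Let $R_0,\dots,R_n\in\{1,\dots,n+1\}$ be the ranks of the observations. For each gap between consecutive ranks, add up the lengths of the rank jumps that cross it:
$$M_k=\sum_{i=1}^n|R_i-R_{i-1}|\;\mathbf 1\{R_{i-1}\wedge R_i\le k<R_{i-1}\vee R_i\},\qquad k=1,\dots,n .$$
With $k_n=\lceil T/S_\Delta\rceil$, our statistic is
$$Q_n=\sum_{k=k_n+1}^{n-k_n}M_k^{-1/2}.$$
It involves no bandwidth, and its law does not depend on $V$.

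To describe its population counterpart, let $I=[Z_0\wedge Z_t,\,Z_0\vee Z_t)$, $u_n=k_n/n$ and $\mathcal W=\{z:u_n\le G(z)\le1-u_n\}$. Put
$$v(z)=E\big[G(I)\mathbf 1\{z\in I\}\big],\qquad Q(t)=\int_{\mathcal W}v^{-1/2}\,dG .$$
Away from the ends, $v\approx tm^2$, so $Q(t)\approx L/\sqrt t$. Thus $\sqrt\Delta\,Q_n$ estimates $L/\theta=\int dy/\sigma_Y(y)$. The function $Q$ is known, and inverting it removes the discretization bias:
$$\hat\theta=\arg\min_{\theta\in\Theta}\big|Q_n-Q(\theta^2\Delta)\big| . \tag{4.1}$$

The empirical cdf, which underlies the ranks, has errors of order $T^{-1/2}$. They cancel in $Q_n$. If the path spends $\lambda$ times too long in a region, that region contains $\lambda$ times too many gaps. Each gap is crossed $\lambda$ times too often, by rank jumps that are $\lambda$ times too long. Each term $M_k^{-1/2}$ is therefore divided by $\lambda$, and the sum is unchanged.

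## 5 Asymptotic Theory

**Theorem 5.1.** *Let Assumptions 2.1–2.4 hold with $2\le\delta<4$. Then*
$$\mathcal R_n\asymp S_\Delta/n,$$
*and the estimator (4.1) attains this rate. If $\delta=2$, then both $\mathcal R_n$ and the maximal risk of (4.1) are asymptotic to*
$$\frac{S_\Delta}{2nL^2},$$
*and, for $\theta$ in the interior of $\Theta$,*
$$\sqrt{2nL^2/S_\Delta}\,\big(\log\hat\theta-\log\theta\big)\to^dN(0,1).$$

The normalization does not depend on $(\theta,V)$, so confidence intervals need no variance estimate. The next result drops Assumption 2.4.

**Corollary 5.2.** *Let Assumptions 2.1–2.3 hold, with $\Delta\to0$ and $T\to\infty$ at arbitrary rates. If $\delta\ne4$, then $T\mathcal R_n\to0$ if and only if $\delta<4$.*

Finally, no rate of divergence can be added to Theorem 3.1.

**Corollary 5.3.** *Let $\Delta\to0$ and $T\ge n^c$ for some $c>0$. For every sequence $\omega_n\to\infty$ there is a smooth $\sigma$ satisfying Assumption 2.1 for which $n\mathcal R_n=o(\omega_n)$.*

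The table summarizes the examples. Its last three rows require Assumption 2.4.

| UPD | Minimax risk $\mathcal R_n$ |
|---|---|
| OU, CIR, or Example 3 with $1<a<3/2$ | at least of order $1/T$ |
| Example 3 with $a>3/2$ | $\asymp n^{-1}\Delta^{-1/(2a-2)}$ |
| Example 2 | $\asymp n^{-1}(\log(1/\Delta))^{1/l}$ |
| $\sigma(x)=e^{x^2}$ | $\sim(2n)^{-1}\sqrt{\log(1/\Delta)/\pi}$ |

## 6 Conclusion

An unknown transformation always rules out the rate $\sqrt n$ for the speed of a smooth stationary diffusion. The size of the loss depends on the tails. It is at least the full drop to $\sqrt T$ for OU and CIR, only logarithmic for exponential volatility, and arbitrarily small in suitable models.

We have not treated the critical case $\delta=4$, exact constants for $\delta>2$, or upper bounds when the shape of $\sigma$ is also estimated.

## A Proofs

Statements hold for large $n$, uniformly in $\theta\in\Theta$. Constants $c,C$ may change from line to line, and $\lesssim$ hides such a constant. A generic step $(Z_0,Z_t)$ is written $(x,y)$, with $\xi=(y-x)/\sqrt t$. The Lebesgue transition density of $Z$ is $p=p_t(x,y)$.

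### A.1 The lower bounds

Let $h\in C^3$ have compact support in $\mathcal Z$, and let $\Phi_u$ be its flow. Consider the submodel
$$\theta=\theta_0e^u,\qquad V=V_0\circ\gamma^{-1}\circ\Phi_{-u}\circ\gamma .$$
The data are equivalent to the chain $\Phi_{-u}(Z_{it})$, whose transition density is $p_t(\Phi_u(\cdot),\Phi_u(\cdot))\Phi_u'(\cdot)$. In terms of the underlying step, its score is
$$\Sigma_h=2t\,\partial_t\log p+h(x)\,\partial_x\log p+h(y)\,\partial_y\log p+h'(y). \tag{A.1}$$
Each of $\partial_tp$, $\partial_xp$ and $\partial_y(hp)$ integrates to zero in $y$. For the first two, differentiation under the integral is justified by the interior estimate stated in Appendix C. So $\Sigma_h$ has conditional mean zero, and the Fisher information of the sample is
$$\mathcal I_n(u)=nJ_t(h)+\int(h'+2bh)^2dG,\qquad J_t(h)=E\Sigma_h^2 . \tag{A.2}$$

**Proof of Theorem 3.1.** Take $z_1<z_2<z_3$ in $\mathcal Z$ and put $D=\int_{z_2}^{z_3}dz/m$. Let $h$ vanish outside $[z_1,z_3]$, with $h'=1$ on $(z_1,z_2)$ and $h'=-(z_2-z_1)/(Dm)$ on $(z_2,z_3)$. Then
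$$\int(1-h')^2dG\le2G([z_1,z_2]^c)+2(z_2-z_1)^2/D .$$
By (2.2) this can be made arbitrarily small. The same holds after mollifying $h$.

For a fixed smooth $h$, apply Lemma C.3 with a large compact interval $\mathcal K$ and a constant $a$ so small that we may take $K=1$. Letting $t\to0$ and then $\mathcal K\uparrow\mathcal Z$ gives $\limsup_{t\to0}J_t(h)\le2\int(1-h')^2dG$.

For each integer $j$ we can therefore choose $h$ with $\limsup J_t(h)\le j^{-4}$. Take $u=j/\sqrt n$. The Hellinger distance between the laws at $0$ and $u$ is at most $\frac12\int_0^u\mathcal I_n^{1/2}$, which is below $1/j$ for large $n$. For fixed $j$, $V-V_0$ has fixed compact support and tends to zero in $C^2$. Letting $j\to\infty$ slowly enough proves claims 1–3. The two-point inequality then gives $n\mathcal R_n\to\infty$. ∎

**Proof of Theorem 3.2.** Let $r=K_0\sqrt\Delta$ with $K_0$ a large constant. Let $\chi:\mathcal Z\to[0,1]$ be smooth, equal to $0$ where $d\le r$ and to $1$ where $d\ge2r$, with $|\chi'|\lesssim1/r$. Define a compactly supported $h$ by
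$$h'=\chi\,(1-A/m),\qquad A=\frac{\int\chi}{\int\chi/m}\le\frac L{S(2r)} .$$
Apply Lemma C.3 with $a=d/2$ and $\mathcal K=\{d\ge r/2\}$. The quantities $D_1,D_3$ defined there satisfy
$$D_1^{1/2}\le G(d\le2r)^{1/2}+A\,S(r)^{1/2},\qquad G(d\le2r)+D_3\le\Delta^{\delta/2-o(1)} . \tag{A.3}$$

Suppose $\delta<4$. For $r/2\le z\le L/2$ and any $\eta>0$, Potter's bounds give
$$h_*(z)\lesssim\frac1z+\frac A{z^2}\int_{r/4}^{3z/2}\frac{du}{m(u)}\lesssim\frac1z+\frac A{z^2}\frac r{m(r)}\Big(\frac zr\Big)^\eta,\qquad m(z)\lesssim m(r)\Big(\frac zr\Big)^{\delta-1+\eta}.$$
The same holds at the other end. Choose $3\eta<4-\delta$, so that $\int_1^\infty u^{\delta-5+3\eta}du<\infty$. Then
$$D_2\lesssim\Delta^{1-o(1)}+A^2\Big(\frac r{m(r)}+\frac r{m(L-r)}\Big).$$
Both $\Delta^{1-o(1)}$ and $D_3^{1/2}$ are $o(1/S_\Delta)$, because $\delta/2-1<\min(1,\delta/4)$. By (2.3), $J_t(h)\lesssim1/S_\Delta$. If $\delta=2$, then $S(r)\sim S(2r)\sim S_\Delta$ and $D_2=o(1/S_\Delta)$, so
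$$J_t(h)\le(2+o(1))L^2/S_\Delta .$$

Suppose $\delta>4$. Since $|h|\le2L$, we have $h_*\lesssim d^{-2}+A/(md)$. As $\int d^{-4}dG<\infty$, this gives $D_2\lesssim\Delta+1/S_\Delta\lesssim\Delta$. With (A.3), $J_t(h)\lesssim\Delta$.

The last term in (A.2) is at most $\Delta^{-o(1)}$, and is bounded if $\delta>2$. It is thus $o(n/S_\Delta)$ if $\delta<4$ and $o(T)$ if $\delta>4$. The van Trees inequality (Gill and Levit, 1995), with a fixed smooth prior on $\log\Theta$, gives $\mathcal R_n\ge(\sup_u\mathcal I_n(u)+C)^{-1}$. All three claims follow. ∎

### A.2 The upper bound

Let $\bar z$ be the projection of $z$ onto $[\sqrt t,L-\sqrt t]$, and put
$$\kappa(z)=\sqrt t\,m(\bar z),\qquad q=\min(G,1-G,\kappa),\qquad\varepsilon^2=S_\Delta/T .$$
Thus $\kappa(z)$ is, up to constants, the mass within one step of $z$. Let $\mathcal B=\{d<\sqrt t\}$ be the boundary layer, and $\kappa_\pm$ the values of $\kappa$ on its two components. Since $u_n\asymp t/S_\Delta$, (2.3) gives
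$$u_n/\kappa_\pm\lesssim1,\qquad u_n/\kappa_\pm=\Delta^{o(1)},\qquad u_n/\kappa_\pm\to0\ \text{ if }\delta=2. \tag{A.4}$$
In particular $1/(n\kappa)\lesssim\varepsilon^2\le n^{-c}$. The measure $\tau(dz)=G(dz)/(n\kappa(z)^2)$ has total mass $O(\varepsilon^2)$.

An event holds *with high probability* if its complement has probability $O(n^{-k})$ for every $k$. We write $A\prec B$, or $A=O_\prec(B)$, if for every $\eta>0$ we have $|A|\le n^\eta B$ with high probability.

For a function $f$ of a step, $Pf$ is its expectation and $P_nf$ its average over the $n$ steps. A function $g$ of one variable is identified with $(g(x)+g(y))/2$. Let $F_n=n^{-1}\sum_{i=0}^n\delta_{Z_{it}}$, so that $|\int g\,dF_n-P_ng|\le\|g\|_\infty/n$. Define
$$N(z,z')=P\mathbf 1\{z,z'\in I\},\qquad N_n(z,z')=P_n\mathbf 1\{z,z'\in I\},\qquad v_n(z)=\int N_n(z,z')F_n(dz').$$
Then $v(z)=\int N(z,z')G(dz')$, and $M_k=n^2v_n(Z_{(k)})$, where $Z_{(k)}$ is the $k$th order statistic.

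**Proof of Theorem 5.1.** By Theorem 3.2, only the statements about $\hat\theta$ need proof.

*Step 1: Localization.* Let $\mathcal W^+=\{u_n/2\le G\le1-u_n/2\}$. On this set $v=\kappa^2n^{o(1)}$, by Lemma C.4(ii) and (A.4).

Put $\ell=\sqrt t\log n$. In Steps 2–5 we redefine $I$ to be empty when $|y-x|>\ell$. By Lemma C.4(i), with high probability this leaves $Q_n$ unchanged. It changes $v$ and $Q(t)$ by $O(n^{-k})$ for every $k$.

Divide $\mathcal Z$ into equal cells $C_j$ with length in $[\ell,2\ell]$, using a single cell if $L<\ell$. Let $C_j^*=\bigcup_{|i-j|\le2}C_i$, and let $B_j$ be the set of steps with an endpoint in $C_j^*$. The quantities $G(C_j)$, $G(C_j^*)$ and $\kappa(z)$, $z\in C_j^*$, agree up to powers of $\log n$.

*Step 2: Local fluctuations.* Let $\lambda_j=F_n(C_j)/G(C_j)$. Apply Lemma C.5 to the telescoping sum of the functions $\mathbf 1_{C_{i+1}}/G(C_{i+1})-\mathbf 1_{C_i}/G(C_i)$. This gives
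$$\lambda_k-\lambda_j\prec\tau(C_j\cup\dots\cup C_k)^{1/2},\qquad\lambda_j-1\prec\varepsilon, \tag{A.5}$$
where the second bound uses $\sum_jG(C_j)\lambda_j=1+1/n$. If $f$ is symmetric and vanishes outside $B_j$, the same lemma applied to $f-(Pf)\mathbf 1_{C_j}/G(C_j)$ gives
$$P_nf-\lambda_jPf\prec(Pf^2/n)^{1/2}+\|f\|_\infty/n . \tag{A.6}$$

Fix $j$, let $z\in\mathcal W^+$ lie in $C_j$ or an adjacent cell, and put
$$\alpha=N_n-\lambda_jN,\qquad\beta=F_n-\lambda_jG,\qquad e(J)=(G(J)/n)^{1/2}+1/n .$$
For an interval $J\subset C_j^*$, (A.6) gives $\beta(J)\prec e(J)$. The oscillation of $\alpha$ over $J$ in either argument is also $O_\prec(e(J))$, since the corresponding increment of $\mathbf 1\{z,z'\in I\}$ vanishes unless the step has an endpoint in $J$. Likewise $\alpha\prec(\kappa/n)^{1/2}$. These bounds hold simultaneously for all points and intervals. Indeed, they hold on a grid of $G$-mesh $1/n$ by a union bound, and each mesh has $F_n$-mass $O_\prec(1/n)$.

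Partition $C_j^*$ into intervals of $G$-mass between $1/n$ and $2/n$. Lemma C.7, with $\mu=n^{\eta-1}G$ and $\eta>0$ arbitrary, yields
$$\int\alpha(z,z')\beta(dz')\prec\kappa/n . \tag{A.7}$$

Now introduce the linear statistic
$$\Lambda(z)=\frac{\int N_n(z,z')G(dz')+\int N(z,z')F_n(dz')}{2v(z)} .$$
It satisfies
$$2v(\Lambda-\lambda_j)=\int\alpha(z,z')G(dz')+P[\beta(I)\mathbf 1\{z\in I\}],$$
where $\beta$ is held fixed in the expectation. The right side is $O_\prec(\kappa(\kappa/n)^{1/2})$, and its oscillation over $z\in J$ is $O_\prec(\kappa e(J))$. The oscillation of $v$ is $O_\prec(\kappa G(J))$. Hence $\Lambda-\lambda_j\prec(n\kappa)^{-1/2}$ and $\operatorname{osc}_J\Lambda\prec e(J)/\kappa$. Using (A.5) for intervals that meet three or more cells, we obtain
$$\Lambda-1\prec\varepsilon,\qquad\operatorname{osc}_J\Lambda\prec\tau(J)^{1/2}\quad\text{for all intervals }J\subset\mathcal W^+\text{ with }G(J)\ge1/n . \tag{A.8}$$

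Expanding the bilinear expression for $v_n$ gives the identity
$$v_n/v=\Lambda^2-(\Lambda-\lambda_j)^2+v^{-1}\int\alpha\,d\beta .$$
By (A.7), uniformly on $\mathcal W^+$,
$$v_n^{-1/2}=v^{-1/2}\big\{\Lambda^{-1}+O_\prec(1/(n\kappa))\big\}. \tag{A.9}$$

*Step 3: Linearization.* Let $d\nu=v^{-1/2}(dF_n-\Lambda\,dG)$. The error in (A.9) integrates against $F_n$ to $O_\prec(\tau(\mathcal Z))$. Therefore
$$\int_{\mathcal W}v_n^{-1/2}dF_n=Q(t)+\int_{\mathcal W}\Lambda^{-1}d\nu+O_\prec(\varepsilon^2).$$
For an interval $J\subset\mathcal W$ define $dH_J=\mathbf 1_Jv^{-3/2}dG$ and
$$\psi_J(x)=\frac{\mathbf 1_J(x)}{\sqrt{v(x)}}-\frac12\int N(z,x)H_J(dz),\qquad\varphi_J=\tfrac12\big\{\psi_J(x)+\psi_J(y)-G(I)H_J(I)\big\}.$$
Then $\varphi_J$ is symmetric, additive in $J$, and has mean zero. Moreover $\nu(J)=P_n\varphi_J+O_\prec(\max_J1/(n\kappa))$.

For $J\subset C_j$ we have
$$\varphi_J\prec\kappa^{-1}(\mathbf 1_J(x)+\mathbf 1_J(y))+\kappa^{-2}G(J)\mathbf 1_{B_j}.$$
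So $P\varphi_J^2\prec n\tau(J)$ and $\|\varphi_J\|_\infty\prec1/\kappa$. By Lemma C.5, $\nu(J)\prec\tau(J)^{1/2}$ for each interval $J\subset\mathcal W$ with $G(J)\ge1/n$. If also $G(J)\le2/n$, then $|\nu|(J)\prec1/(n\kappa)\prec\tau(J)^{1/2}$.

Lemma C.7 and (A.8) now give $\int_{\mathcal W}\Lambda^{-1}d\nu=\nu(\mathcal W)+O_\prec(\varepsilon^2)$. With $\varphi=\varphi_{\mathcal W}$,
$$\int_{\mathcal W}v_n^{-1/2}dF_n=Q(t)+P_n\varphi+O_\prec(\varepsilon^2),\qquad P_n\varphi\prec\varepsilon . \tag{A.10}$$

*Step 4: Trimming.* Let $\mathcal T_\pm$ be the two components of $\mathcal Z\setminus\mathcal W$. At the corresponding end, $Q_n$ and the left side of (A.10) differ in at most $n|F_n(\mathcal T_\pm)-u_n|+1$ terms. By (A.5)–(A.6), with high probability these come from points with tail probability in $[u_n/2,2u_n]$. There $v_n\gtrsim u_n\kappa_\pm$. The difference is thus at most a constant times
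$$U=\sum_\pm\frac{|F_n(\mathcal T_\pm)-u_n|+1/n}{(u_n\kappa_\pm)^{1/2}},$$
which is bounded with high probability.

Apply Lemma C.6 to $\mathbf 1_{\mathcal T_\pm}(Z_0)-u_n$, for which $|\Psi|\le u_n$. It gives $nE(F_n(\mathcal T_\pm)-u_n)^2\lesssim u_n+u_n^2S_\Delta/t\lesssim u_n$. Hence $EU^2\lesssim\sum_\pm1/(n\kappa_\pm)$. By (A.4), this is $O(\varepsilon^2)$, and $o(\varepsilon^2)$ if $\delta=2$.

*Step 5: The linear term.* Let $\zeta=(B_t-B_0)/\sqrt t$ and $\varphi^0=(1-\zeta^2)/(2\kappa(Z_0))$. We claim that
$$E\{P_n(\varphi-\varphi^0)\}^2=O(\varepsilon^2),\quad\text{and is }o(\varepsilon^2)\text{ if }\delta=2 . \tag{A.11}$$
We bound the two terms in Lemma C.6.

Put $w=\{(q\vee u_n)\kappa\}^{-1/2}$. Then $w\gtrsim1/\kappa$ everywhere and $w\asymp1/\kappa$ outside $\mathcal B$. Lemma C.4(ii) and $\int_0^\kappa u^{-1/2}du=2\sqrt\kappa$ give $\int N(z,x)H_{\mathcal W}(dz)\lesssim1/\kappa(x)$. Using $\int_{u_0}^\infty u^{-3/2}du=2u_0^{-1/2}$ for the part of $H_{\mathcal W}(I)$ inside $\mathcal B$, we get
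$$|\varphi|\lesssim(1+|\xi|)^C\{w(x)+w(y)\}. \tag{A.12}$$
By reversibility and Lemma C.4(i),
$$E[\varphi^2;\,Z_0\in\mathcal B\text{ or }Z_t\in\mathcal B]+E[(\varphi^0)^2;\,Z_0\in\mathcal B]\lesssim\int_{\mathcal B}w^2dG\lesssim\sum_\pm\frac{1+\log_+(\kappa_\pm/u_n)}{\kappa_\pm}.$$
By (A.4), this is $O(S_\Delta/t)$, and $o(S_\Delta/t)$ if $\delta=2$.

The remaining contributions to the bound in Lemma C.6 are at most a constant times
$$\frac1t\int_{\mathcal B^c}\{g(z)+\Psi(z)^2\}\frac{dz}{m(z)}, \tag{A.13}$$
where
$$g(z)=\kappa(z)^2E_z\big(\varphi\mathbf 1\{Z_t\notin\mathcal B\}-\varphi^0\big)^2,\qquad\Psi(z)=E[\varphi\mathbf 1\{Z_0\le z\}].$$
Here we used that $\varphi^0$ has conditional mean zero. The function $g$ is bounded by (A.12). Since each $\varphi_J$ has mean zero,
$$\Psi(z)=E[\varphi_{\mathcal W\cap(z,L)}\mathbf 1\{Z_0\le z\}]-E[\varphi_{\mathcal W\cap(0,z]}\mathbf 1\{Z_0>z\}]. \tag{A.14}$$
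Write each expectation as an integral over the level $z'\in J$ in the definition of $\varphi_J$. By Lemma C.4(i)–(ii), each of its terms is dominated by $C\int e^{-c(z'-z)^2/t}v(z')^{-1/2}G(dz')\lesssim1$. So $\Psi$ is bounded too.

Now take any sequence along which $d(z)/\sqrt t\to\infty$. Rescale space around $z$ by $\sqrt t$ and mass by $\kappa(z)$. Because $|b|\lesssim1/d$, $G$ converges locally to Lebesgue measure and $\xi-\zeta\to0$ in probability. The set $\mathcal W$ exhausts the line. The Gaussian bounds of Lemma C.4 justify dominated convergence. In the rescaled coordinates,
$$N(z_1,z_2)/\kappa\to E(|\zeta|-|z_1-z_2|)_+,$$
a kernel with integral $E\zeta^2=1$. Consequently
$$v/\kappa^2\to1,\qquad\kappa\psi_{\mathcal W}\to\tfrac12,\qquad\kappa\,G(I)H_{\mathcal W}(I)\to\zeta^2 .$$
Thus $\kappa\varphi\to(1-\zeta^2)/2$ and $g(z)\to0$. The two expectations in (A.14) converge to their Brownian counterparts, which are equal by reflection about $z$. So $\Psi(z)\to0$.

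It follows that (A.13) is $O(S_\Delta/t)$. If $\delta=2$, then $S(K\sqrt t)/S(\sqrt t)\to1$ for every $K$, so (A.13) is $o(S_\Delta/t)$. This proves (A.11).

The variables $\varphi^0$ along successive steps are martingale differences with variance $\frac12\int\kappa^{-2}dG$. This is $O(S_\Delta/t)$, and is asymptotic to $S_\Delta/(2t)$ if $\delta=2$. By (A.5)–(A.6), $\int\kappa^{-2}dF_n/\int\kappa^{-2}dG\to1$ in probability. The fourth-moment Lyapunov ratio is of order at most $\max\kappa^{-2}/(nS_\Delta/t)\lesssim\varepsilon^2\to0$. For $\delta=2$, the martingale central limit theorem gives $(2nt/S_\Delta)^{1/2}P_n\varphi^0\to^dN(0,1)$.

*Step 6: Inversion.* By Lemma C.4(iii), $Q(\theta^2\Delta)$ has derivative $-(1+o(1))L/\sqrt t$ with respect to $\log\theta$. With high probability $Q_n-Q(t)$ is bounded, and then
$$|\log\hat\theta-\log\theta|\le(1+o(1))\frac{\sqrt t}L\,|Q_n-Q(t)| .$$
For interior $\theta$ we have, more precisely, $\log\hat\theta-\log\theta=-(1+o(1))(\sqrt t/L)(Q_n-Q(t))$. The exceptional event contributes negligibly to the risk, since $\Theta$ is compact. Steps 3–5 complete the proof. ∎

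**Proof of Corollary 5.2.** For $\delta>4$ use Theorem 3.2. For $\delta<4$, thin the sample to the distance $\Delta'=\Delta\lceil1/(\Delta\log T)\rceil$. Then $\Delta'\to0$ and $\Delta'\ge1/\log T$, so the thinned sample satisfies Assumption 2.4. Theorem 5.1 gives $T\mathcal R_n\lesssim\Delta'S_{\Delta'}\to0$. ∎

**Proof of Corollary 5.3.** For a summable sequence $a_j\in(0,1)$, let
$$x(z)=\sum_{j\ge1}\{z^{a_j}-(1-z)^{a_j}\},\qquad0<z<1 .$$
This is a smooth increasing bijection onto $\mathbb R$. Define $\sigma(x(z))=x'(z)$. Then $L=1$, $m\propto1/x'$ is bounded, and $b=-x''/(2x')$.

The inequalities $|x^{(k+1)}|\le k!\,d^{-k}x'$ give the derivative bounds in Assumption 2.3. As $z\to0$, the normalized weights $a_jz^{a_j}$ concentrate on large $j$, so $2zb(z)\to1$. By symmetry, Assumption 2.3 holds with $\delta=2$. Also $S_\Delta\lesssim\sum_j(1-\Delta^{a_j/2})$.

Choose $n_j\uparrow\infty$ with $\omega_n\ge j^2$ for $n\ge n_j$. Choose $a_j\le2^{-j}$ so small that $1-\Delta_n^{a_j/2}\le2^{-j}$ for all $n<n_j$. Then $S_{\Delta_n}\lesssim1+\sqrt{\omega_n}$, and Theorem 5.1 applies. ∎

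## B Verification of Conditions for Examples 2 and 3

As functions of $x$,
$$b=-\sigma'/2,\qquad b'=-\sigma\sigma''/2,\qquad b''=-\sigma(\sigma\sigma'')'/2 .$$
Near $+\infty$ we have $d=\int_x^\infty du/\sigma(u)$ and $2(z-L)b=d\sigma'$. The other end is analogous. Moreover $S_\Delta=(x_+-x_-)\int\sigma^{-2}$, where $x_\pm$ are the two points at which $d=\sqrt\Delta$.

In Example 2, write $\sigma=e^g$. Then $d\sim1/(g'\sigma)$ and $|b^{(j)}|\lesssim(g'\sigma)^{j+1}$. Hence $d\sigma'\to1$ and $\delta=2$. Also $\beta_l|x_\pm|^l\sim\frac12\log(1/\Delta)$. For $\sigma=e^{x^2}$ we have $L^2=\pi$ and $\int\sigma^{-2}=\sqrt{\pi/2}$, so $S_\Delta\sim\sqrt{\pi\log(1/\Delta)}$.

In Example 3, $d\sim x^{1-a}/(a-1)$ and $|b^{(j)}|\lesssim x^{(a-1)(j+1)}$. Hence $d\sigma'\to a/(a-1)$ and $|x_\pm|\asymp\Delta^{-1/(2a-2)}$.

## C Lemmas

We use two classical facts.

*Green function* (Itô and McKean, 1965). The transition density $k_s$ of $Z$ with respect to $G$ is symmetric. The kernel $g=\int_0^\infty e^{-s}k_s\,ds$ is finite and continuous, and $g(y,x)=g(x,x)E_ye^{-H_x}$, where $H_x$ is the hitting time of $x$.

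*Interior estimate* (local boundedness and Schauder estimates; Lieberman, 1996). Let $u$ solve the forward or backward equation of $Z$ on $[t-r^2/2,t]\times[z-2r,z+2r]$, where $r^{j+1}|b^{(j)}|\le K$ for $j\le2$. On $\{t\}\times[z-r,z+r]$, the quantity $|u|+r|u'|+r^2|u''|+r^2|\partial_tu|$ is at most $C(K)$ times the average of $|u|$ over the cylinder.

Lemmas C.1–C.3 need only Assumption 2.1.

**Lemma C.1.** *There is an absolute constant $C$ such that, for all $t>0$ and Borel $A\subset\mathcal Z^2$,*
$$E\big[(t\,\partial_t\log p)^2\mathbf 1_A\big]\le C\sup_{t/2\le s\le2t}\Pr\big((Z_0,Z_s)\in A\big)^{1/2}.$$

**Proof.** Rescale time so that $t=1$. Fix $(x,y)$ and put
$$f(s)=k_s(x,y),\qquad\bar k=\int_{1/2}^2f,\qquad M=\sqrt{g(x,x)g(y,y)} .$$
The function $k_s(x,x)$ decreases in $s$, so $k_{1/4}(x,x)\lesssim g(x,x)$. The spectral theorem then gives $|f^{(j)}|\le C_jM$ on $[1/2,2]$. Since $f\ge0$, Taylor's formula gives $f'(1)^2/f(1)\lesssim\|f\|_{C^2}$. The Gagliardo–Nirenberg inequality $\|f\|_{C^2}\lesssim\|f\|_{L^1}^{4/5}\|f\|_{C^{14}}^{1/5}$ yields
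$$f'(1)^2/f(1)\lesssim\bar k\,(M/\bar k)^{1/5}.$$
Let $\pi=\bar k\,G\otimes G$, a symmetric measure of mass $3/2$. By Cauchy–Schwarz it suffices to bound $\int(M/\bar k)^{2/5}d\pi$. For this it suffices to show that $\pi(g(x,x)>\lambda\bar k)\lesssim\lambda^{-1/2}$ for $\lambda>1$.

Let $a=\lambda^{-1/2}$. To enter $\{x:E_ye^{-H_x}\le a\}$ from $y$, the path must hit one of at most two points at which $E_ye^{-H_x}=a$. By Markov's inequality, it does so before time $2$ with probability at most $2e^2a$. Hence $\pi(g(y,x)\le a\,g(x,x))\lesssim a$.

Outside this set, $g(x,x)>\lambda\bar k$ implies $\bar k<g(y,x)/(a\lambda)$. Since $\iint g\,dG\,dG=1$, that part has $\pi$-mass at most $1/(a\lambda)=a$. ∎

**Lemma C.2.** *Suppose $[x-a,x+a]\subset\mathcal Z$ and $a^{j+1}|b^{(j)}|\le K$ there, for $j\le2$. There are $c\in(0,1/4)$ and $C$, depending only on $K$, such that the following hold when $\rho:=\sqrt t/a\le c$.*

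*(i) For $|y-x|\le ca$,*
$$p\le(1+C\rho(1+|\xi|))\frac{e^{-\xi^2/2}}{\sqrt{2\pi t}},\qquad|2t\,\partial_t\log p-\xi^2+1|+|\sqrt t\,\partial_y\log p+\xi|\le C\rho,$$
$$|(\partial_x+\partial_y)\log p|\le C(1+|\xi|)\sqrt t/a^2 .$$

*(ii) For each $c'>0$ there is $C'=C'(K,c')$ such that*
$$\sup_{s\le2t}{\Pr}_x(|Z_s-x|>c'a)+t\int_{|y-x|>c'a}\frac{(\partial_xp)^2}p\,dy\le C'e^{-1/(C'\rho^2)} .$$

**Proof.** By scaling take $a=1$. Extend $b$ from $[x-1,x+1]$ to a function $\tilde b$ on $\mathbb R$ with comparable bounds. By Girsanov's theorem, the corresponding transition density is
$$\tilde p=\frac{e^{-\xi^2/2}}{\sqrt{2\pi t}}\;e^{\int_x^y\tilde b}\;E\exp\Big(-t\int_0^1\tilde q\big(x+u(y-x)+\sqrt t\,B^\circ_u\big)du\Big).$$
Here $B^\circ$ is a Brownian bridge, and $\tilde q=(\tilde b^2+\tilde b')/2$ is bounded and Lipschitz. Differentiation gives (i) for $\tilde p$.

The two diffusions agree until they leave $[x-1,x+1]$. From a starting point within $1/2$ of $x$, this happens by time $t$ with probability at most $Ce^{-c_1/t}$. Apply the interior estimate to $p-\tilde p$, first in the forward and then in the backward variable. It shows that $p-\tilde p$ and its first derivatives are $O(e^{-c_1/(2t)})$ for $|y-x|\le1/4$. For $|y-x|\le c$ we have $\tilde p\gtrsim e^{-c^2/(2t)}$. Taking $c$ small proves (i).

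The first bound in (ii) follows from the local boundedness of the drift. Since $p\ge0$, Taylor's formula gives
$$t(\partial_xp)^2/p\lesssim\sup_{|x'-x|\le\sqrt t}\{p+t|\partial_x^2p|\}(x',y).$$
By the interior estimate, this is at most a constant times the average of $p_s(x',y)$ over $s\in[t/2,t]$ and $|x'-x|\le2\sqrt t$. Integrate over $|y-x|>c'$ and use the same tail bound from $x'$. ∎

**Lemma C.3.** *Let $\mathcal K\subset\mathcal Z$ be a compact interval and $a(\cdot)$ a positive 1-Lipschitz function on it. Suppose that Lemma C.2 applies at each $x\in\mathcal K$ with radius $a(x)$ and a common $K$. Let $h\in C^2$ be supported in $\mathcal K$, with $[x-a(x),x+a(x)]\subset\mathcal K$ for all $x\in\operatorname{supp}h$. Writing $a=a(x)$, put*
$$h_*(x)=\frac1a+\sup_{|y-x|\le a}\Big(\frac{|h(y)|}{a^2}+\frac{|h'(y)|}a+|h''(y)|\Big).$$
*Then, with $C=C(K)$,*
$$J_t(h)^{1/2}\le(2D_1)^{1/2}+CD_2^{1/2}+CD_3^{1/4},$$
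*where*
$$D_1=\int(1-h')^2dG,\qquad D_2=t\int_{\mathcal K}h_*^2\,dG,\qquad D_3=G(\mathcal K^c)+\int_{\mathcal K}e^{-a^2/(Ct)}dG .$$

**Proof.** Let $\Gamma=\{x\in\mathcal K,\ |y-x|\le ca(x)\}$. Write the two spatial terms in (A.1) as
$$h(x)(\partial_x+\partial_y)\log p+(h(y)-h(x))\,\partial_y\log p .$$
Lemma C.2(i) gives, on $\Gamma$,
$$\Sigma_h=(1-h'(x))(\xi^2-1)+O\big((1+|\xi|^3)\sqrt t\,h_*(x)\big).$$
Also $E_x[(\xi^2-1)^2\mathbf 1_\Gamma]\le2+C\rho$ and $\rho|1-h'|\le\sqrt t\,h_*$. Hence $\|\Sigma_h\mathbf 1_\Gamma\|_2\le(2D_1)^{1/2}+CD_2^{1/2}$.

Outside $\Gamma$, use reversibility to write
$$\Sigma_h=2t\,\partial_t\log p+h(x)(\partial_1\log p)(x,y)+h(y)(\partial_1\log p)(y,x)+(h'+2bh)(y),$$
where $\partial_1$ acts on the first argument. By Lemmas C.1 and C.2(ii), the first term has $L^2$ norm at most $CD_3^{1/4}$ on $\Gamma^c$. On that set the second term vanishes unless $|y-x|>ca(x)$, and the last two vanish unless $|y-x|>ca(y)/2$. By Lemma C.2(ii) and reversibility, each of these three has $L^2$ norm at most $CD_2^{1/2}$ on $\Gamma^c$. ∎

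Lemmas C.4–C.6 use Assumptions 2.1–2.4 and the notation of Section A.2. In Lemma C.4, $I$ is not truncated.

**Lemma C.4.**

*(i) ${\Pr}_x(\sup_{s\le t}|Z_s-x|>u\sqrt t)\le Ce^{-cu^2}$ for all $x$. Moreover $\sqrt t\,m\le\kappa$ and $\kappa(y)\lesssim(1+|\xi|)^C\kappa(x)$.*

*(ii) $v\asymp q\kappa$, and*
$$N(z,z')\lesssim q(z)e^{-c(z-z')^2/t},\qquad E[G(I)\mathbf 1\{z,z'\in I\}]\lesssim v(z)e^{-c(z-z')^2/t}.$$

*(iii) $2t^{3/2}Q'(t)\to-L$.*

**Proof.** (i) A displacement of $u\sqrt t$ forces the path to cross an interval of length $(u-2)\sqrt t$ outside $\mathcal B$, where $|b|\le C/\sqrt t$. So $B$ must oscillate by at least $(u-2-C)\sqrt t$. The other claims follow from the monotonicity of $m$ near each end and from $|m'/m|\lesssim1/d$.

(ii) By Karamata's theorem, $q\asymp\kappa$ outside $\mathcal B$ and $q\asymp G\wedge(1-G)$ inside. For $z\notin\mathcal B$, the bound on $N$ follows by integrating (i) over the starting point. For $z<\sqrt t$, the event $z,z'\in I$ requires an endpoint in $(0,z]$ and a step of length at least $|z-z'|$. Reversibility and (i) again give the bound, and the other end is symmetric.

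Integrating $\min\{N(z,z'),N(z,z'')\}$ against $G(dz'')$ bounds the last expectation by $Cq(z)\kappa(z)e^{-c(z-z')^2/t}$. In particular $v\lesssim q\kappa$.

For the reverse bound let $z\le L/2$. The drift is bounded below on $(0,3L/4)$, so ${\Pr}_x(Z_t\ge x+3\sqrt t)\ge c$ for $x\le z$. The event $\{z-\sqrt t<Z_0\le z,\ Z_t\ge z+2\sqrt t\}$ therefore has probability at least $cq(z)$. On it, $G(I)\gtrsim\kappa(z)$.

(iii) The generator maps $G$ to $m'$. Reversibility and Itô's formula give
$$v(z)=-2E[(G(Z_t)-G(Z_0))\mathbf 1\{Z_0>z\}]=-2\int_0^tE[m'(Z_0)\mathbf 1\{Z_s>z\}]\,ds .$$
We have $-2E[m'(Z_0)\mathbf 1\{Z_0>z\}]=m(z)^2$ and $|mm'|(x)\lesssim m(\bar x)^2/d(\bar x)$. By (i),
$$|t\,\partial_tv-tm^2|\le2t\,E[|m'(Z_0)|\mathbf 1\{z\in I\}]\lesssim\kappa(z)^2\sqrt t/d(\bar z).$$
Now
$$-2t^{3/2}Q'(t)=\int_{\mathcal W}\sqrt t\,v^{-3/2}(t\,\partial_tv)\,m\,dz .$$
Outside $\mathcal B$ the integrand is bounded and tends to $1$ pointwise. The contribution of $\mathcal B$ is at most $C\sqrt t\sum_\pm(\kappa_\pm/u_n)^{1/2}$, which tends to zero by (A.4). ∎

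The next lemma uses the spectral method for Chernoff bounds, as in Lezaud (1998).

**Lemma C.5.** *Let $f=\sum_jf_j$, where each $f_j$ is bounded, symmetric, has mean zero and vanishes outside $B_j$. Put $V_f=\sum_jPf_j^2$ and $K_f=\max_j\|f_j\|_\infty$. Then, uniformly in $f$,*
$$P_nf\prec(V_f/n)^{1/2}+K_f/n .$$

**Proof.** Let $g\ge0$ have unit norm in $L^2(G)$. Put $D=\frac12E(g(Z_t)-g(Z_0))^2$ and $\bar g(x)=E_xg(Z_t)$. The spectral theorem gives $\|g-\bar g\|^2\le D$ and $t\int(\bar g')^2dG\le2D$.

Let $c_j$ be the value of $\bar g$ at the midpoint $z_j$ of $C_j$. At some point of the middle third of $\mathcal Z$, $\bar g$ is bounded by a constant. By Cauchy–Schwarz,
$$c_j^2\lesssim1+DS(\sqrt t)/t\lesssim1+nD .$$

If $x\in C_j^*$ and $z$ lies between $x$ and $z_j$, then $m(x)\le(\log n)^Cm(z)$. This follows from Lemma C.4(i) when $z\notin\mathcal B$, and from monotonicity when $z\in\mathcal B$. Hence
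$$\int_{C_j^*}(\bar g-c_j)^2dG\le(\log n)^C\,t\int_{C_j^*}(\bar g')^2dG .$$
Each step belongs to at most ten of the sets $B_j$. Summing over $j$, and using the definition of $D$ when only $Z_t$ lies in $C_j^*$, we obtain
$$\sum_jE[(g(Z_0)-c_j)^2\mathbf 1_{B_j}]\le AD,\qquad A=(\log n)^C .$$

In the $j$th term below write $g=c_j+(g-c_j)$, and use $Pf_j=0$. This gives
$$|E[g(Z_0)g(Z_t)f]|\lesssim\{(1+nD)ADV_f\}^{1/2}+K_fAD,$$
$$E[g(Z_0)g(Z_t)f^2]\lesssim(1+nD)V_f+K_f^2AD .$$
Take $|s|=c/\{A(\sqrt{nV_f}+K_f)\}$ with $c$ small. Since $e^{sf}\le1+sf+s^2f^2$,
$$E[g(Z_0)g(Z_t)e^{sf}]\le1-D+(D+1/n)=1+1/n .$$
So the positive symmetric kernel $k_te^{sf}$ has operator norm at most $1+1/n$ on $L^2(G)$. Therefore $E\exp(snP_nf)\le e$, and Markov's inequality finishes the proof. ∎

The following is a one-dimensional form of the variance bound for reversible processes (Kipnis and Varadhan, 1986).

**Lemma C.6.** *Let $f$ be a square integrable, mean-zero functional of $(Z_s)_{s\le t}$, and let $\Psi(z)=E[f\mathbf 1\{Z_0\le z\}]$. Then*
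$$nE(P_nf)^2\lesssim Ef^2+\frac1t\int_{\mathcal B^c}\frac{\Psi^2}m\,dz .$$

**Proof.** Let $\psi(x)=E_xf$. The martingale differences $f-\psi(Z_0)$ contribute at most $Ef^2$. The spectral theorem and $(1-e^{-u})^{-1}\le1+1/u$ give
$$nE\Big(\frac1n\sum_{i<n}\psi(Z_{it})\Big)^2\le2\|\psi\|^2+\frac2t\sup_g\Big\{2\int\psi g\,dG-\frac12\int(g')^2dG\Big\}\le2\|\psi\|^2+\frac4t\int\frac{\Psi^2}m\,dz .$$
The last step uses $\int\psi g\,dG=-\int\Psi g'\,dz$. For $z<\sqrt t$ we have $\Psi(z)^2\le G(z)Ef^2\le z\,m(z)Ef^2$, and similarly at the other end. So $\mathcal B$ contributes $O(Ef^2)$. ∎

The last lemma is Young's (1936) argument at its critical exponent, where it costs a logarithm.

**Lemma C.7.** *Let an interval $J_0$ be partitioned into $K$ subintervals, and let $\mu$ be a measure on it. Suppose that a function $f$ and a signed measure $\nu$ satisfy*
$$\operatorname{osc}_Jf\le\mu(J)^{1/2},\qquad|\nu(J)|\le\mu(J)^{1/2}$$
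*for every union $J$ of consecutive subintervals, and $|\nu|(J)\le\mu(J)^{1/2}$ for every single subinterval. Then, for any $z_0\in J_0$,*
$$\Big|\int_{J_0}(f-f(z_0))\,d\nu\Big|\le C\log(2K)\,\mu(J_0).$$

**Proof.** Choose a point $z_J$ in each union $J$, with $z_{J_0}=z_0$, and let $D(J)=|\int_J(f-f(z_J))\,d\nu|$. Split $J$ into halves $J'$ and $J''$ by number of subintervals. Then $D(J)\le D(J')+D(J'')+2\mu(J)$. For a single subinterval, $D(J)\le\mu(J)$. The recursion has at most $\lceil\log_2K\rceil$ levels, and each contributes at most $2\mu(J_0)$. ∎
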